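# Finite sample limits of linear estimation in closed loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the design matrix of a linear model is independent of the noise, least squares estimates all $p$ parameters to accuracy $r$, with outage probability $\varepsilon$, from $O(r^{-2}\log(p/\varepsilon))$ samples. In feedback systems the regressors depend on past noise, and the standard guarantees require order $p/r^2$ samples. We determine how many samples are needed under arbitrary feedback. We assume only sub-Gaussian martingale difference noise and persistent excitation: in each frame of $\ell$ samples, the eigenvalues of the Gram matrix lie between two bounds with ratio $\kappa$. To first order, the answer is the open loop number plus a dead time of $\ell\log p\,/\,(2\log\frac{\kappa+1}{\kappa-1})$ samples. The convergence factor of gradient descent is thus an information-theoretic limit for every estimator. Gradient descent run backward in time attains this limit, whereas least squares can require order $p/r^2$ samples. The upper and lower bounds are non-asymptotic and have explicit constants. For long frames, the same limit holds even when the controller is known.

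## I. Introduction

### A. Related Work

Krikheli and Leshem [1] asked how many samples least squares needs to keep its $L_\infty$ error below $r$ with probability $1-\varepsilon$. One of their aims was to quantify the loss from using least squares where it is sub-optimal. They considered martingale difference noise, motivated in part by the control models of Lai and Wei [2], but required the noise to be independent of the design. This excludes feedback, which is present in control, adaptive sensing and autoregression.

Under feedback, consistency of least squares was established in [2], and finite sample confidence ellipsoids were given in [3]. For a well conditioned design these bound each coordinate error by order $\sqrt{p/N}$. The dimension factor can really occur for least squares [4], [5]; see also [6]. Khamaru et al. [7] proved that, for unrestricted adaptive designs, every estimator can lose a factor of order $p\log N$ in the normalized mean square error of one coordinate. Lin et al. [8] asked how the gap between independent and adaptive data can be bridged. They treated designs in which all but a few coordinates are i.i.d.

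Deshpande et al. [9] reduced the feedback bias by using weights that depend only on the past. They also observed that their method is a normalized LMS filter run in reverse time. Under a conditional exploration assumption, their tuning gives a variance bound that exceeds the open loop variance by a logarithmic factor. Related methods include reverse experience replay [10] and adaptive estimating equations [11].

The classical assumption in adaptive control is persistent excitation. It makes gradient algorithms exponentially stable [12], and the worst decay rate of the gradient flow was studied in [13]. These results concern particular algorithms. To our knowledge, the best accuracy that any estimator can achieve under this assumption was not known.

### B. Contribution

We find the minimax $L_\infty$ sample complexity under persistent excitation and arbitrary feedback, including both leading constants. Feedback costs an additive number of samples, which we call the dead time. The main new step is a design that excites every direction in every frame and still reveals nothing, during the dead time, about which of two parameter vectors is the true one.

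We give an estimator that matches this bound, and we show that least squares can lose a factor of order $p/\log p$. Finally, a random coding argument shows that the dead time remains when the regressors are known functions of the past outputs.

## II. Problem formulation

The observations are

$$x_n=a_n^T\theta_0+v_n,\qquad n=1,2,\dots,\tag{1}$$

where $\theta_0\in\mathbb R^p$ is unknown, the rows $a_n\in\mathbb R^p$ are observed, and $v_n$ is noise. An estimator $\hat\theta$ is any function, possibly randomized, of the first $N$ pairs $(a_n,x_n)$. We require

$$P\big(\|\hat\theta-\theta_0\|_\infty>r\big)\le\varepsilon\tag{2}$$

for every $\theta_0$ and every law that satisfies assumptions A1–A3 below. Let $N^*(r,\varepsilon)$ be the smallest $N$ for which such an estimator exists.

**Definition II.1.**

1. Fix an integer $\ell\ge p$. *Frame* $j$ consists of the times $(j-1)\ell+1,\dots,j\ell$. Its design matrix is $A_j\in\mathbb R^{\ell\times p}$, its output vector is $x^{(j)}$, and its Gram matrix is $G_j=A_j^TA_j$.
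2. Given $0<\sigma_{min}<\sigma_{max}$, put
$$\kappa=\frac{\sigma_{max}}{\sigma_{min}},\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \nu=2\log\frac1\rho .$$
Note that $\nu\ge4/\kappa$.
3. The coordinate vectors are $e_1,\dots,e_p$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $\log^+=\max\{\log,0\}$.

## III. Main Result

Let $(\mathcal F_n)$ be a filtration. We assume the following.

- **A1:** $a_n$ is $\mathcal F_{n-1}$-measurable.
- **A2:** $v_n$ is $\mathcal F_n$-measurable, and $E(e^{sv_n}\mid\mathcal F_{n-1})\le e^{s^2R^2/2}$ for all real $s$.
- **A3:** $\sigma_{min}I\preceq G_j/\ell\preceq\sigma_{max}I$ for every frame $j$.

A1 allows any causal feedback. A2 says that the noise is a sub-Gaussian martingale difference sequence. A3 is persistent excitation, imposed only on disjoint windows, and it can be checked from the recorded rows. The estimator knows $R,\ell,\sigma_{min},\sigma_{max}$.

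**Theorem III.1 (Main Theorem).** *Let $r>0$ and $0<\varepsilon<1$. Define*

$$L=\log\frac{4p}{\varepsilon},\qquad H=2L+\frac{\sigma_{max}\ell r^2}{R^2},\qquad N_1=\frac{2R^2L}{\sigma_{min}r^2}.$$

*(i) Under A1–A3, the estimator of Section III-C satisfies (2) whenever*

$$N\ \ge\ N_1+\frac{\ell}{\nu}\log\Big(1+\frac pH\Big)+6\kappa\ell.\tag{3}$$

*(ii) Suppose that $\varepsilon\le1/12$ and $p\ge\max\{40,\,3\kappa\log^2p\}$. There is a joint law of rows and noise, satisfying A1–A3 with i.i.d. $\mathcal N(0,R^2)$ noise, under which every estimator violates (2) for some $\theta_0$ whenever*

$$N\ \le\ \Big(1-\frac{\log L+11}{2L}\Big)N_1+\frac{\ell}{\nu}\log^+\frac{p}{128H\log p}-2\ell.\tag{4}$$

### A. Discussion

The right sides of (3) and (4) differ by $O(N_1L^{-1}\log L+\kappa\ell\log\log p)$. In particular, let $p\to\infty$ under the conditions of (ii), with $H=p^{o(1)}$ and $\kappa$ bounded away from $1$. Then

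$$N^*(r,\varepsilon)=(1+o(1))\left[\frac{2R^2}{\sigma_{min}r^2}\log\frac p\varepsilon+\frac{\ell\log p}{2\log\frac{\kappa+1}{\kappa-1}}\right].\tag{5}$$

The first term is the open loop sample complexity. Indeed, for a fixed design a union bound shows that least squares succeeds with $N_1+\ell$ samples. Conversely, the proof of (ii) with no hiding frames uses a fixed design.

The second term is the dead time. For large $\kappa$ it is about $\frac14\kappa\ell\log p$. Counted in frames, it is the number of steps that gradient descent with its best constant step size needs to shrink an error by the factor $\sqrt p$. Part (ii) shows that neither acceleration nor nonlinear processing can shorten it.

### B. Proof Outline

For the upper bound we take one gradient step per frame, from the last frame to the first. As in [9], the reversal makes the weight of $v_n$ depend only on the past. The error then consists of a martingale term and a residual term. We choose the steps so that a single scalar $J_k$, which plays the role of information, controls both terms. It first grows by a factor close to $\rho^{-2}$ per frame, and later by one per frame. These two phases give the two terms of (5).

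For the lower bound we run in open loop until just before time $N_1$. With probability of order $\varepsilon$ or more, some coordinate still has error above $r$. This gives two equally plausible parameter vectors. We then use no row that can distinguish them.

To satisfy A3 nevertheless, we rotate the difference of the two vectors once in each frame. We do this by extending the ambiguity to a fresh group of coordinates. Each rotation lengthens the difference by the factor $1/\rho$, and there are enough coordinates for about $\nu^{-1}\log p$ rotations.

**Normalization.** In all proofs we divide $x_n$ and $v_n$ by $R$, divide $a_n$ by $\sqrt{\sigma_{min}\ell}$, and multiply $\theta_0$ and $r$ by $\sqrt{\sigma_{min}\ell}/R$. After this change,

$$R=1,\qquad I\preceq G_j\preceq\kappa I,\qquad H=2L+\kappa r^2,\qquad N_1/\ell=2L/r^2 .$$

### C. Proof of the upper bound

Define deterministic sequences by $J_0=\kappa H/(8(p+H))$ and

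$$\gamma_k=\min\Big\{\frac1{J_k+1},\ \frac2{J_k+1+\kappa}\Big\},\qquad \frac1{J_{k+1}}=\gamma_k^2+\frac{(1-\gamma_k)^2}{J_k}.\tag{6}$$

Let $B=\lfloor N/\ell\rfloor$. A *backward pass* maps $\vartheta_0$ to $\vartheta_B$ by

$$\vartheta_{k+1}=\vartheta_k+\gamma_kA_{B-k}^T\big(x^{(B-k)}-A_{B-k}\vartheta_k\big),\qquad 0\le k<B.\tag{7}$$

The estimator $\hat\theta$ is the fixed point of this affine map. We will see that the map contracts by a factor of at most $1/2$. Hence $\hat\theta$ can be computed by repeating the pass, at a cost of $O(Np)$ operations each time.

**Lemma III.2.** *(a) If $I\preceq G\preceq\kappa I$, then*
$$\gamma_k^2G+\frac{(I-\gamma_kG)^2}{J_k}\preceq\frac{I}{J_{k+1}}.$$
*(b) For every $k$, $\ J_k\ge k-\nu^{-1}\log(1+p/H)-4\kappa$.*

The lemma is proved in Appendix A.

*Proof of Theorem III.1(i).* Write $J=J_B$. By (3) and Lemma III.2(b),

$$J\ge 2L/r^2+\kappa=H/r^2.\tag{8}$$

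Put $\Phi_0=I$ and

$$\Phi_j=\Phi_{j-1}(I-\gamma_{B-j}G_j),\qquad W_j=\gamma_{B-j}\Phi_{j-1}A_j^T .$$

Let $\Phi=\Phi_B$, $W=[W_1\ \cdots\ W_B]$ and $v=(v_1,\dots,v_{B\ell})^T$. Unrolling (7) gives

$$\vartheta_B-\theta_0=\Phi(\vartheta_0-\theta_0)+Wv.$$

Apply Lemma III.2(a) with $k=B-j$, and multiply by $\Phi_{j-1}$ on the left and by its transpose on the right. We obtain

$$W_jW_j^T+\frac{\Phi_j\Phi_j^T}{J_{B-j}}\preceq\frac{\Phi_{j-1}\Phi_{j-1}^T}{J_{B-j+1}}.$$

Summing over $j$ gives an energy inequality, of the kind familiar for LMS filters [14]:

$$WW^T+\frac{\Phi\Phi^T}{J_0}\preceq\frac IJ.\tag{9}$$

Since $J\ge\kappa\ge8J_0$, we have $\|\Phi\|\le1/2$. The fixed point therefore exists and is unique. Its error $\tilde\theta=\hat\theta-\theta_0$ satisfies

$$\tilde\theta=Wv+\Phi\tilde\theta,\qquad\|\tilde\theta\|\le2\|Wv\|.\tag{10}$$

For a time $n$ in frame $j$, the $n$th column of $W$ is $\gamma_{B-j}\Phi_{j-1}a_n$. This is $\mathcal F_{n-1}$-measurable. Successive conditioning and A2 give, for every fixed $g\in\mathbb R^p$,

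$$E\exp\Big(g^TWv-\tfrac12\|W^Tg\|^2\Big)\le1.\tag{11}$$

We first bound the Euclidean error. By (9) and (11), $Ee^{g^TWv}\le e^{\|g\|^2/(2J)}$. Averaging over $g\sim\mathcal N(0,\frac J2I)$ yields $Ee^{J\|Wv\|^2/4}\le2^{p/2}$. Thus, with probability at least $1-\varepsilon/2$,

$$J\|Wv\|^2\le2p\log2+4\log(2/\varepsilon)\le2(p+H).$$

On this event, (8) and (10) imply

$$J_0\|\tilde\theta\|^2\le\frac{8J_0(p+H)}J=\frac{\kappa H}{J}\le\kappa r^2.\tag{12}$$

We now bound the coordinates. Let $\lambda=rJ$. Apply Markov's inequality to (11) with $g=\lambda u$, for each of the $2p$ vectors $u=\pm e_i$. With probability at least $1-2pe^{-L}=1-\varepsilon/2$, all of them satisfy

$$\lambda u^TWv\le L+\frac{\lambda^2}2\|W^Tu\|^2 .$$

We also always have

$$\lambda u^T\Phi\tilde\theta\le\frac{\lambda^2}{2J_0}\|\Phi^Tu\|^2+\frac{J_0}2\|\tilde\theta\|^2 .$$

Adding these inequalities and using (9), (10) and (12) gives $\lambda u^T\tilde\theta\le H/2+\lambda^2/(2J)$. By (8),

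$$u^T\tilde\theta\le\frac{H}{2rJ}+\frac r2\le r .$$

This holds for all $u=\pm e_i$ simultaneously with probability at least $1-\varepsilon$. ∎

*Remark III.3.* Inequality (11) does not use A3. If A3 holds for the first $B$ frames only on an event $\mathcal E$, the same proof gives $P(\{\|\hat\theta-\theta_0\|_\infty>r\}\cap\mathcal E)\le\varepsilon$.

### D. Proof of the lower bound

We first describe a design pattern that is used again in Section V. Partition the coordinates into groups $\mathcal I_0,\dots,\mathcal I_h$, and let $\mu=(1+\kappa)/2$. Unused times in a frame carry zero rows.

A *plain frame* has the rows $e_1,\dots,e_p$. The design begins with plain frames and continues with $h$ *hiding frames*. These are built from nonzero vectors $D_0,\xi_1,\dots,\xi_h$, supported on $\mathcal I_0,\mathcal I_1,\dots,\mathcal I_h$ respectively. Put $D_j=D_{j-1}+\xi_j$. Hiding frame $j$ has the following $p$ rows, in this order.

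- **F1:** $\sqrt\mu\,e_i$ for $i\in\mathcal I_j$, and $e_i$ for $i\in\mathcal I_{j+1}\cup\dots\cup\mathcal I_h$.
- **F2:** an orthonormal basis of the space of vectors supported on $\mathcal I_0\cup\dots\cup\mathcal I_{j-1}$ and orthogonal to $D_{j-1}$.
- **F3:** $\sqrt\mu\,w_j$, where $w_j$ is a unit vector in $\operatorname{span}(D_{j-1},\xi_j)$ orthogonal to $D_j$.

Bases and signs are selected from the corresponding subspaces by a fixed measurable rule. The vector $\xi_j$ is not needed until F3, so it may depend on the noise in F1.

We call the rows of the initial plain frames and of F1 *direct*. They are fixed in advance. We call the rows of F2 and F3 *linking*. Every linking row is orthogonal to $D=D_h$, and is unchanged when $D$ is replaced by $-D$.

**Lemma III.4.** *If $\|D_{j-1}\|\le\rho\|D_j\|$, then the Gram matrix of hiding frame $j$ has all its eigenvalues in $[1,\kappa]$.*

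The lemma is proved in Appendix B.

*Proof of Theorem III.1(ii).* The noise is i.i.d. standard Gaussian.

**Step 1: parameters.** Set

$$z^2=2L-\log L-11,\qquad b=\frac{z^2}{r^2},\qquad h=\Big\lfloor\frac1\nu\log^+\frac p{128H\log p}\Big\rfloor .$$

Since $L\ge\log1920$, we have $z\ge1$. Every $N$ in (4) is at most $(\lfloor b\rfloor+h)\ell$. It therefore suffices to treat estimators that see $\lfloor b\rfloor+h$ frames.

Let $t=b+h+\kappa$ and $\omega_j=(\rho^{-2j}-\rho^{-2(j-1)})^{1/2}$. For $1\le j\le h$, give $\mathcal I_j$ the size

$$p_j=\big\lceil32r^2t\,\omega_j^2+2\log(4h)\big\rceil\ge3 .$$

We have $h\le\frac\kappa4\log p$, and hence $r^2t\le H\log p$. If $h\ge1$, it follows that

$$\sum_{j=1}^hp_j\le32r^2t\rho^{-2h}+h\big(1+2\log(4h)\big)\le\frac p4+\frac34\kappa\log^2p\le\frac p2 .$$

The remaining coordinates, at least $p/2$ of them, form $\mathcal I_0$.

Use $\lfloor b\rfloor$ plain frames. In addition, give the estimator a free measurement of each coordinate with row $\sqrt{b-\lfloor b\rfloor}\,e_i$, which can only help it. Count these measurements as direct, and include their noise in $\mathcal F_0$.

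The least squares estimate from the direct rows is $Y=\theta_0+Z$, where $Z$ is a fixed linear function of the noise. Its restrictions $Z^{(j)}$ to the groups are independent, with

$$Z^{(0)}\sim\mathcal N(0,I/b),\qquad Z^{(j)}\sim\mathcal N(0,I/t_j),\qquad t_j=b+j-1+\mu\le t.\tag{13}$$

The vector $Z^{(0)}$ is determined by the end of the plain frames. The vector $Z^{(j)}$ is determined by the end of F1 in hiding frame $j$.

**Step 2: the feedback.** Let $i$ be the first index in $\mathcal I_0$ with $r<|Z_i|\le2r$. Put $D_0=2Z_ie_i$ and $s_j=\omega_j\|D_0\|$.

In hiding frame $j$, provided that $\|Z^{(j)}\|\ge s_j/2$, draw $\bar Z^{(j)}$ uniformly from

$$\big\{y\in\mathbb R^{\mathcal I_j}:\ \|y\|=\|Z^{(j)}\|,\ \ \|y-Z^{(j)}\|=s_j\big\}.$$

The draw uses independent randomness included in $\mathcal F_0$. Put $\xi_j=Z^{(j)}-\bar Z^{(j)}$. Then $\|D_j\|=\rho^{-j}\|D_0\|$, so Lemma III.4 applies.

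If the index $i$ does not exist, use only plain frames. If $\|Z^{(j)}\|<s_j/2$, replace F3 by $D_{j-1}/\|D_{j-1}\|$, which gives the eigenvalues $1$ and $\mu$, and then use plain frames. All frames after the last hiding frame are also plain. Thus A1–A3 always hold, and the joint law of rows and noise does not depend on $\theta_0$.

**Step 3: probability of success.** Let $\mathcal G$ be the event that $i$ exists and all $h$ norm conditions hold. For a standard Gaussian $g$ and $z\ge1$,

$$P(z<|g|\le2z)\ge(1-e^{-3z^2/2})\,P(|g|>z)\ge\frac{0.3}{z}e^{-z^2/2}.$$

With our choice of $z$, the last quantity is at least $8\varepsilon/p$. Hence $i$ exists with probability at least $1-e^{-4\varepsilon}\ge3\varepsilon$.

Since $s_j\le4r\omega_j$, the $j$th norm condition can fail only if $t_j\|Z^{(j)}\|^2<p_j/8$. By the Chernoff bound for a chi-square variable, this has probability at most

$$(e^{7/8}/8)^{p_j/2}\le e^{-p_j/2}\le\frac1{4h}.$$

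These events are independent of $Z^{(0)}$. Therefore $P(\mathcal G)\ge9\varepsilon/4$.

**Step 4: symmetry.** Conditionally on $\mathcal G$,

$$(Z,D)\ \text{ has the same law as }\ (Z-D,\,-D).\tag{14}$$

Indeed, on $\mathcal I_0$ this map changes the sign of $Z_i$. That preserves the Gaussian law, the index $i$ and the numbers $s_j$. On $\mathcal I_j$ the map interchanges $Z^{(j)}$ and $\bar Z^{(j)}$. Given $Z^{(0)}$, these pairs are independent. Given also its common norm, each pair has the unique orthogonally invariant law on pairs of that norm at distance $s_j$. This law is symmetric, which proves (14).

Now condition on a value of $(Z,D)$ in $\mathcal G$. The direct outputs equal $a_n^TY$ plus least squares residuals. These residuals are independent of $(Z,D)$, and their law does not involve $\theta_0$. The linking outputs equal $a_n^T(\theta_0+D/2)$ plus independent noise.

Thus the conditional law of all the data, including the rows, depends only on $Y$, on $\theta_0+D/2$ and on the set $\{D,-D\}$. It is the same for $(\theta_0,Z,D)$ as for $(\theta_0+D,Z-D,-D)$.

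Let $F(\theta_0,Z,D)$ be the conditional probability that a given estimator has $L_\infty$ error above $r$. Since $\|D\|_\infty>2r$, no estimate is within $r$ of both $\theta_0$ and $\theta_0+D$. Hence

$$F(\theta_0,Z,D)+F(\theta_0+D,Z-D,-D)\ge1.\tag{15}$$

Let $\bar\varepsilon$ be the supremum over $\theta_0$ of the estimator's outage probability. On $\mathcal G$ we have $\|D\|\le d=4r\rho^{-h}$. Integrate (15) over $\theta_0\in[-K,K]^p$ and take the expectation on $\mathcal G$. In the second term, translate $\theta_0$, enlarge the cube by $d$, and apply (14). This gives

$$P(\mathcal G)(2K)^p\le\bar\varepsilon\,\big[(2K)^p+(2K+2d)^p\big].$$

Letting $K\to\infty$ yields $\bar\varepsilon\ge P(\mathcal G)/2\ge9\varepsilon/8>\varepsilon$. ∎

*Remark III.5.* The model of [1] has bounded design entries. This does not remove the dead time. If $\ell\ge8p$, part (ii) holds with $|a_{ni}|\le6\sqrt{\sigma_{max}}$ for all $n,i$, as shown in Appendix B.

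## IV. Least squares in closed loop

Let $\hat\theta_{LS}=(A^TA)^{-1}A^Tx$, where $A$ and $x$ collect all $N$ samples. We adapt the known bias mechanism of [4, Ch. 20] to A3.

**Theorem IV.1.** *Let $p\ge40$ and $N=B\ell$ with an integer $B\ge2$. There is a law satisfying A1–A3, with i.i.d. Gaussian noise, for which*

$$P\left(\|\hat\theta_{LS}-\theta_0\|_\infty\ge\rho R\sqrt{\frac{p}{24\sigma_{min}N}}\right)\ge\frac38 .$$

*Proof.* Begin with $m=\lfloor B/2\rfloor$ plain frames. Let $S=\sum_{n\le m\ell}a_nv_n\sim\mathcal N(0,mI)$, and put

$$S'=S-S_1e_1,\qquad w=\frac{e_1+S'/\|S'\|}{\sqrt2}.$$

Give each remaining frame the rows of $(I+(\kappa-1)ww^T)^{1/2}$. Then

$$(A^TA)^{-1}=\frac{I-\beta ww^T}B,\qquad\beta=\frac{(B-m)(\kappa-1)}{B+(B-m)(\kappa-1)}\ge\rho .$$

Given $S'$, the first coordinate of the error is Gaussian with mean $-\beta\|S'\|/(2B)$. By Chebyshev's inequality, $\|S'\|^2\ge mp/2\ge Bp/6$ with probability at least $3/4$. A Gaussian variable lies below its mean with probability $1/2$, and the claim follows. ∎

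Thus, for fixed $\kappa$ and $\varepsilon\le1/12$ and for small $r$, least squares needs at least order $p/\log p$ times as many samples as the estimator (7).

*Remark IV.2.* The argument of [1] cannot be carried over to closed loop. Its Appendix A uses the inequality $|(C^{-1}y)_i|\le\lambda_{max}(C^{-1})|y_i|$, which holds for diagonal positive definite $C$ but not in general. No result of [1] is used here.

## V. Known controllers

The rows in Section III-D depend on past noise. Viewed as a function of past outputs, that feedback law changes with $\theta_0$, as it may when the controller is unknown. We now obtain both terms of (5) with a single, known controller.

**Theorem V.1 (known controller).** *Fix $\kappa>1$, $r_0>0$ and $0<\delta<1$. For all sufficiently large $p$ and every $\ell\ge p^5$, there are deterministic functions $a_n=f_n(x_1,\dots,x_{n-1})$ with the following properties. A3 holds for every output sequence. If the noise is i.i.d. $\mathcal N(0,R^2)$, $r=r_0R/\sqrt{\sigma_{min}\ell}$, and*

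$$N\le(1-\delta)\left[\frac{2R^2\log p}{\sigma_{min}r^2}+\frac{\ell\log p}\nu\right],$$

*then every estimator has $P(\|\hat\theta-\theta_0\|_\infty>r)>1/12$ for some $\theta_0$.*

The controller must now find the vectors $\xi_j$ from the outputs alone. The next lemma lets it learn the value of a group of coordinates under each of two hypotheses, without learning which hypothesis is true.

**Lemma V.2.** *For $0<\eta\le10^{-3}$ there is $C=C(\eta)$ such that the following holds for all $k\ge C$ and $t\ge1$. There are finitely supported priors $\pi^+,\pi^-$ for a parameter $\vartheta\in\mathbb R^k$, and a deterministic procedure, with these properties. The procedure observes $Y\sim\mathcal N(\vartheta,I/t)$. It then takes $k^4$ adaptive linear measurements in standard Gaussian noise, with total Gram matrix at most $\eta I$. It returns vectors $c^+,c^-$ such that:*

*(a) $(2-4\eta)\frac{k}{1+t}\le\|c^+-c^-\|^2\le(2+4\eta)\frac{k}{1+t}$ always;*

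*(b) for $s\in\{+,-\}$, $\ P(c^s\ne\vartheta)\le Ctk^{-1/3}$ when $\vartheta\sim\pi^s$;*

*(c) the joint laws of all the observations under $\pi^+$ and $\pi^-$ are within $Ck^{-1/3}$ in total variation.*

The lemma is proved in Appendix C. The proof combines soft covering [15] with measurements orthogonal to a running estimate, a device from [5], [7]. Codes were used to create posterior uncertainty in [16].

*Proof of Theorem V.1.* After normalization, $r=r_0$.

**Parameters.** Put

$$b=\Big\lceil\frac{2(1-\delta)\log p}{r^2}\Big\rceil,\quad h=\Big\lceil\frac{(1-\delta)\log p}\nu\Big\rceil,\quad r'=\Big(1+\frac\delta2\Big)r,\quad g=\rho^{-2-\delta}.$$

Let $\rho'$ and $\mu'$ be the values of $\rho$ and $\mu$ for $\kappa'=\kappa-\eta$. Since $g>\rho^{-2}$, we can fix $\eta\le10^{-3}$ so small that $\kappa'>1$ and

$$(g-1)\frac{1-2\eta}{1+2\eta}>\rho'^{-2}-1.\tag{16}$$

For $1\le j\le h$, let $t_j=b+j-1+\mu'$ and $|\mathcal I_j|=\lceil(1+t_j)p^{\delta/4}g^j\rceil$. These sizes sum to $O(p^{1-\delta/4}\log p)=o(p)$. The remaining coordinates form $\mathcal I_0$.

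Write $Q$ for the standard Gaussian tail function. Let $z=r'\sqrt b$ and $m=\lceil1/Q(z-1/z)\rceil$. Since $(1+\delta/2)^2(1-\delta)<1$, we have $m=o(p)$.

**Prior.** Let the first $m$ coordinates of $\mathcal I_0$ form a uniform vector $\beta\in\{-r',r'\}^m$, and set the other coordinates of $\mathcal I_0$ to zero. Let $s$ be the product of the signs of $\beta$. Given $\beta$, draw the other groups independently from the priors $\pi^s$ of Lemma V.2, with $k=|\mathcal I_j|$ and $t=t_j$.

**Controller.** Use $b$ plain frames, which give sample means $\bar y\sim\mathcal N(\beta,I/b)$. Form two candidates for $\beta$. The first is $r'\operatorname{sign}(\bar y)$. The second is obtained from it by changing the sign of the coordinate with the smallest $|\bar y_i|$. Label them $\beta^+$ and $\beta^-$ by the products of their signs, and put $D_0=\beta^+-\beta^-$.

Continue with $h$ hiding frames, using $\mu'$ in place of $\mu$, and then with plain frames. Just before F3 in hiding frame $j$, run the procedure of Lemma V.2 on $\mathcal I_j$. Its input is the estimate of that group from the direct rows. Put $\xi_j=c_j^+-c_j^-$. The frame uses at most $p+p^4\le\ell$ rows.

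By Lemma V.2(a), uniformly in $j$,

$$\|\xi_j\|^2\ge(2-4\eta)p^{\delta/4}g^j,\qquad\|D_{j-1}\|^2\le(2+4\eta+o(1))\frac{p^{\delta/4}g^j}{g-1}.$$

For large $p$, (16) gives $\|D_{j-1}\|\le\rho'\|D_j\|$. By Lemma III.4, the rows F1–F3 have Gram matrix between $I$ and $\kappa'I$. The procedure adds at most $\eta I$, so A3 always holds.

**Indistinguishability.** Condition on $\bar y$ and on $\beta=\beta^s$. The data consist of three parts: the least squares residuals of the direct rows, the observations of the $h$ procedures, and the linking outputs.

The residuals have a law that does not depend on $s$. The observations of different procedures are independent of one another and of the residuals, and each procedure satisfies Lemma V.2(c).

Generate the linking outputs from $(\beta^s,c_1^s,\dots,c_h^s)$ instead of $\theta_0$. This changes the data only if some $c_j^s$ is wrong, an event bounded by Lemma V.2(b). After this change, their conditional law given the other data does not depend on $s$, because every linking row is orthogonal to $D_h$.

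The laws of the data for $s=+$ and $s=-$ are therefore within

$$3C\sum_{j=1}^h t_j|\mathcal I_j|^{-1/3}=o(1)$$

in total variation, uniformly in $\bar y$.

**Outage probability.** The candidates differ by $2r'>2r$ in one coordinate. Given $\bar y$, the second candidate has the smaller posterior probability. The Bayes outage probability is thus at least $1-o(1)$ times the probability that $\beta$ equals the second candidate.

The variables $U_i=\sqrt b\,\operatorname{sign}(\beta_i)\bar y_i$ are i.i.d. $\mathcal N(z,1)$. The second candidate is correct if one $U_i$ lies in $(-1/z,0)$ and all the others exceed $1/z$. This has probability

$$m\,\big[Q(z)-Q(z+1/z)\big]\,\big[1-Q(z-1/z)\big]^{m-1}\ \longrightarrow\ e^{-2}-e^{-3}>\frac1{12},$$

where we used $Q(z+c/z)/Q(z)\to e^{-c}$. Hence some $\theta_0$ in the support of the prior has outage probability above $1/12$. ∎

## VI. Concluding remarks

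Under persistent excitation, arbitrary feedback adds about $\nu^{-1}\ell\log p$ samples to the open loop requirement. A backward gradient method attains this limit, and no estimator improves on it to first order. Least squares can instead lose a factor that is almost linear in the dimension.

Several questions remain open. The lower bound assumes $\kappa\le p/(3\log^2p)$, and its constant is specific to excitation on disjoint frames. Theorem V.1 is asymptotic and needs long frames; we do not know whether it holds when $\ell$ is of order $p$. It would also be useful to attain (5) without knowing the excitation bounds in advance.

## Appendix A

*Proof of Lemma III.2.* Write $J=J_k$, $J'=J_{k+1}$ and $\gamma=\gamma_k$.

(a) The function $f(y)=\gamma^2y+(1-\gamma y)^2/J$ is convex, and $f(1)=1/J'$. Also,

$$f(\kappa)-f(1)=\frac{\gamma(\kappa-1)}J\big[\gamma(J+1+\kappa)-2\big]\le0 .$$

Hence $f\le1/J'$ on $[1,\kappa]$. Apply this to the eigenvalues of $G$.

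(b) If $J\ge\kappa-1$, then $\gamma=1/(J+1)$ and $J'=J+1\ge\kappa$. If $J<\kappa-1$, then $\gamma=2/(J+1+\kappa)>1/\kappa$ and $J/J'=1-\kappa\gamma^2$. In this second case,

$$\kappa\gamma^2=(1-\rho^2)\Big(1+\frac J{1+\kappa}\Big)^{-2}\ge(1-\rho^2)\Big(1-\frac{2J}\kappa\Big),$$

so $1/J'\le\rho^2/J+2(1-\rho^2)/\kappa$. Induction over both cases gives

$$\frac1{J_k}\le\frac{\rho^{2k}}{J_0}+\frac2\kappa .$$

Consequently $J_{k_0}\ge\kappa/4$, where

$$k_0=\big\lceil\nu^{-1}\log\big(4(1+p/H)\big)\big\rceil\le\nu^{-1}\log(1+p/H)+2\kappa .$$

If $\kappa/4\le J<\kappa-1$, then $J'\ge J(1+\kappa\gamma^2)\ge J+1/4$. Thus, from step $k_0$ on, the quantity $\min\{J_k,4J_k-3\kappa\}$ increases by at least one per step. It starts at $-2\kappa$ or above. Hence $J_k\ge k-k_0-2\kappa$ for $k\ge k_0$, and this inequality is trivial for $k<k_0$. ∎

## Appendix B

*Proof of Lemma III.4.* Let $u=D_{j-1}/\|D_{j-1}\|$ and $u'=\xi_j/\|\xi_j\|$. Let $P_j$ be the projection onto the coordinates in $\mathcal I_j$. The Gram matrix is

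$$I-uu^T+(\mu-1)P_j+\mu w_jw_j^T .$$

The plane spanned by $u$ and $u'$ is invariant. On its orthogonal complement every eigenvalue is $1$ or $\mu$. On the plane the matrix equals $\mu(u'u'^T+w_jw_j^T)$. Its eigenvalues there are $\mu(1\pm c)$, where

$$c=|w_j^Tu'|=\frac{\|D_{j-1}\|}{\|D_j\|}\le\rho .$$

Finally, $\mu(1-\rho)=1$ and $\mu(1+\rho)=\kappa$. ∎

*Proof of Remark III.5.* Consider a set of rows that are chosen together. With Gaussian noise, replacing it by another set with the same Gram matrix gives an equivalent experiment. The original noise is recovered from the new noise by a partial isometry, so the feedback rule can still be applied.

Choose a power of two $n\in[\ell/8,\ell/4]$. Since $n\ge p$, a Hadamard matrix supplies $y_1,\dots,y_n\in\{-1,1\}^p$ with $\sum_i y_iy_i^T=nI$. Implement a plain frame by the rows $y_i/\sqrt n$. Implement F3 by $n$ copies of $\sqrt{\mu/n}\,w_j$.

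The rows F1 and F2 together have Gram matrix $T^2$, where $T=I-uu^T+(\sqrt\mu-1)P_j$. Implement them by $m_i=1+\lfloor(u^Ty_i)^2\rfloor$ copies of $Ty_i/\sqrt{nm_i}$, for each $i$. Then $\sum_i m_i\le2n$, so a frame uses at most $3n\le\ell$ rows. Every entry is at most $(\sqrt\mu+1)/\sqrt n\le6\sqrt{\kappa/\ell}$ in absolute value. The replacement for F3 in Step 2 is treated like F3. Undoing the normalization proves the remark. ∎

## Appendix C

*Proof of Lemma V.2.* Constants in $O(\cdot)$ depend only on $\eta$. Put $K=k^{2/3}$ and $\Delta^2=k/(1+t)$.

**Step 1: the priors.** Let $c\sim\mathcal N(0,I_k)$ and $Y\mid c\sim\mathcal N(c,I/t)$. Let $P_Y$ be the law of $Y$, and let $e^{\imath(c,y)}$ be the density of $\mathcal N(c,I/t)$ with respect to $P_Y$. Under the joint law, $\imath$ has mean $\bar\imath=\frac k2\log(1+t)$ and variance $kt/(1+t)\le k$.

Draw two independent codebooks $\mathcal C^+,\mathcal C^-$, each with $M=\lceil e^{\bar\imath+2K}\rceil$ independent $\mathcal N(0,I_k)$ words. Define

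$$\mathcal L^s(y)=\{c\in\mathcal C^s:|\imath(c,y)-\bar\imath|\le K\},\qquad S^s(y)=\frac1M\sum_{c\in\mathcal L^s(y)}e^{\imath(c,y)} .$$

Let $y\sim P_Y$ be independent of the codebooks. Then $E(S^s\mid y)\le1$, and $ES^s\ge1-k^{-1/3}$ by Chebyshev's inequality. Also $\operatorname{Var}(S^s\mid y)\le e^{\bar\imath+K}/M\le e^{-K}$. Hence $E|S^s-1|=O(k^{-1/3})$.

Put $u_c=(c-\frac t{1+t}y)/\Delta$. Call $y$ *good* if both lists are nonempty, both have at most $e^{4K}$ words, and

$$\big|u_c^Tu_{c'}-\mathbf 1\{c=c'\}\big|\le\eta\quad\text{for all }c,c'\in\mathcal L^+(y)\cup\mathcal L^-(y).\tag{17}$$

Given $y$, weighting the law of a word by $e^{\imath(c,y)}$ makes $u_c$ a $\mathcal N(0,I/k)$ vector. On the list this weight is at least $e^{\bar\imath-K}$. So the expected list size is at most $Me^{K-\bar\imath}\le2e^{3K}$.

One such Gaussian vector, or two independent ones, violate (17) with probability at most $2e^{-c_\eta k}$, for some $c_\eta>0$. The same change of measure bounds the expected number of violations by $O(e^{6K-c_\eta k})$. An empty list forces $S^s=0$. Altogether, $y$ is good with probability $1-O(k^{-1/3})$.

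We can therefore fix codebooks, with distinct words, for which

$$P_Y(\text{not good})+\sum_s\int|S^s-1|\,dP_Y=O(k^{-1/3}).\tag{18}$$

Let $\pi^s$ be uniform on $\mathcal C^s$.

Define the *ideal law* for $s$ as follows. Draw $Y$ from $P_Y$ conditioned to be good. Then draw $\vartheta$ from $\mathcal L^s(Y)$ with probabilities $q_0^s(c)=e^{\imath(c,Y)}/(MS^s(Y))$. The true and ideal laws of $(\vartheta,Y)$ have common mass at least $\int_{\text{good}}\min\{S^s,1\}\,dP_Y$. By (18), they are within $O(k^{-1/3})$ in total variation.

It suffices to prove (b) and (c) for the ideal laws. Under them, the law of $Y$ does not depend on $s$.

**Step 2: the procedure.** If $Y$ is not good, replace it by a fixed good point. Starting from $q_0^\pm$, maintain posteriors $q^\pm$ on the two lists by Bayes' rule. In each of $k^3$ rounds, form

$$\zeta=\sum_cq^+(c)u_c-\sum_cq^-(c)u_c .$$

Let $\Gamma$ be the orthogonal projection onto $\zeta^\perp$. Observe $\sqrt\tau\,\Gamma\vartheta+\mathcal N(0,I_k)$, where $\tau=\eta/k^3$. At the end, let $c^s$ maximize $q^s$.

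This uses $k^4$ measurements, with total Gram matrix at most $\eta I$. Property (a) follows from (17).

**Step 3: the hypotheses remain close.** Condition on the past in some round. Since $\Gamma\zeta=0$, the next observation has the same mean under both hypotheses. After subtracting this mean it equals $X+\mathcal N(0,I)$, where

$$X=\sqrt\tau\,\Gamma(\vartheta-E_{q^s}\vartheta),\qquad EX=0,\qquad\|X\|^2\le3\tau\Delta^2\le k^{-2}.$$

Let $f^s$ be its density with respect to the standard Gaussian measure $\phi$. Jensen's inequality gives $f^s\ge1/2$. If $X'$ is an independent copy of $X$, then

$$\int(f^s-1)^2d\phi=Ee^{X^TX'}-1\le k^{-4},\tag{19}$$

because $e^x\le1+x+x^2$ for $|x|\le1$. The Kullback–Leibler divergence between the two conditional laws is thus at most

$$\int\frac{(f^+-f^-)^2}{f^-}\,d\phi\le8k^{-4}.$$

By the chain rule, the total divergence is at most $8/k$. Pinsker's inequality gives (c).

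**Step 4: each list is decoded.** Take $s=+$; the other case is symmetric. Write $q=q^+$, $q_*=\max_cq(c)$ and $V=E_q\|\Gamma(u_c-E_qu_c)\|^2$. We claim that in every round

$$V\ge(1-q_*)/10.\tag{20}$$

Let $\alpha_c=u_c^T\zeta/\|\zeta\|$, with $\alpha_c=0$ if $\zeta=0$.

Suppose first that $q_*\le0.4$. Put $T=\sum_cq(c)\alpha_c^2$. By (17),

$$T^2\le\Big\|\sum_cq(c)\alpha_cu_c\Big\|^2\le(q_*+\eta)T ,$$

so $T\le q_*+\eta$. Again by (17), $E_q\|u_c-E_qu_c\|^2\ge1-q_*-2\eta$. The projection removes at most $T$ from this variance. Hence $V\ge1-2q_*-3\eta\ge1/10$.

Suppose next that $q_*>0.4$. By (17), $u_c^T\zeta\ge q(c)-2\eta$ for all $c\in\mathcal L^+$. This implies $\|\zeta\|\ge1/3$, and then $-6\eta\le\alpha_c\le1+\eta$. For distinct $c,c'\in\mathcal L^+$ we get

$$\|\Gamma(u_c-u_{c'})\|^2\ge2-4\eta-(1+7\eta)^2\ge0.9 .$$

Therefore $V\ge0.45\,(1-\sum_cq(c)^2)\ge0.45\,(1-q_*)$. This proves (20).

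Given the past, the mutual information between $\vartheta$ and the next observation is

$$\tfrac12E\|X\|^2-\int f^+\log f^+\,d\phi\ \ge\ \frac{\tau\Delta^2}{20}(1-q_*)-k^{-4},$$

by (19) and (20). The total information over all rounds is at most the logarithm of the list size, which is at most $4K$.

In each round, $E(1-q_*)$ is the error probability of the best decoder at that time. It is therefore at least the final error probability $P_e$. Summing over the $k^3$ rounds gives

$$\frac{\eta\Delta^2}{20}P_e\le4K+\frac1k .$$

Thus $P_e=O(tk^{-1/3})$, which is (b). ∎

## References

[1] M. Krikheli and A. Leshem, "Finite sample performance of linear least squares estimation," arXiv:1810.06380.

[2] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[3] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

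[4] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[5] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *COLT*, 2023.

[6] A. Mikusheva and M. Sølvsten, "Linear regression with weak exogeneity," arXiv:2308.08958.

[7] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

[8] L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang, "Statistical limits of adaptive linear models: Low-dimensional estimation and inference," arXiv:2310.00532.

[9] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy, "Accurate inference for adaptive linear models," *ICML*, 2018; extended version, arXiv:1712.06695.

[10] P. Jain, S. S. Kowshik, D. Nagaraj and P. Netrapalli, "Streaming linear system identification with reverse experience replay," *NeurIPS*, 2021.

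[11] M. Ying, K. Khamaru and C.-H. Zhang, "Adaptive linear estimating equations," *NeurIPS*, 2023.

[12] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[13] Y. Chitour, P. Mason and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," *SIAM J. Control Optim.*, 2021.

[14] B. Hassibi, A. H. Sayed and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[15] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[16] S. Elder, "Challenges in Bayesian adaptive data analysis," arXiv:1604.02492.
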